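# CONTINUOUS MIN-TYPE SUPPORTS OF RADIANT AND STAR-SHAPED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A locally Lipschitz radiant function on $\mathbb R^n$, $n\ge2$, is supported at each nonzero point by a minimum of $n+1$ radiant affine functions. We determine how many pieces are needed in the worst case if the support has to depend continuously on the point. On $\mathbb R^n\setminus\{0\}$ the answer is $n+1$ for $n=2,4,8$ and $n+2$ for all other $n$. Uniform strict radiance at the points of one ray brings the number back to $n+1$, but the pieces may have to be steep. For a class of rotation invariant functions we find their least possible Lipschitz constant exactly.

**Key words:** *radiant function, min-type function, abstract subdifferential, continuous selection, parallelizable sphere, circumscribed simplex*

**Mathematics Subject Classification:** *26B25, 52A01, 52A30, 54C65*

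## 1 Introduction

This paper is concerned with the way in which a min-type function that supports a radiant function can depend on the point of contact.

Recall that $f:\mathbb R^n\to\mathbb R$ is radiant if $f(\lambda x)\le\lambda f(x)$ for all $x$ and all $\lambda\in[0,1]$. Let $\mathcal H_p$ be the set of minima of at most $p$ functions of the form
$$y\mapsto\langle a_i,y\rangle-c_i,\qquad a_i\in\mathbb R^n,\ c_i\ge0, \tag{1.1}$$
and let $\mathcal L_p$ be its subset given by $c_i=0$. We call the functions (1.1) pieces and the vectors $a_i$ slopes.

Rubinov and Shveidel [11] proved that every lower semicontinuous radiant function is the upper envelope of a subset of $\mathcal H_{n+1}$. Their argument also shows that the envelope is attained wherever the function is locally Lipschitz and strictly radiant. Positively homogeneous functions and $\mathcal L_{n+1}$ are treated in [10], and the case of $n$ pieces in [2]. Supports and separators that need not be polyhedral are studied in [3, 4]. In [2, 10, 11] the pieces are counted at one point at a time. To our knowledge, the number of pieces needed for a continuous choice of supports has not been examined.

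In the first part of the paper we find this number for the class of locally Lipschitz radiant functions. On $\mathbb R^n\setminus\{0\}$ it equals $n+1$ if $n\in\{2,4,8\}$ and $n+2$ otherwise (Corollary 4.1). For $n\notin\{2,4,8\}$ we also characterize the failure among Lipschitz positively homogeneous functions with $f(y)+f(-y)<0$ for $y\ne0$: the $\mathcal L_{n+1}$-subdifferential has a continuous selection off the origin if and only if $f$ is convex and differentiable on some open ball (Theorem 4.1). Strict radiance is not needed for a support at a single point, but it does affect continuity. If it holds, in a locally uniform sense, along one ray, then $n+1$ pieces are enough in every dimension (Theorem 3.2).

The second part measures the cost of using only $n+1$ pieces. Take the strictly radiant function $f(x)=-\|x\|-\delta$ with $0<\delta\le n-1$. At each point of the unit sphere it has a support from $\mathcal H_{n+1}$ with Lipschitz constant $n$. If $n\notin\{2,4,8\}$ and the supports must vary continuously over the sphere, then the best common Lipschitz constant is exactly
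$$\sqrt{1+(n-1)^2\left(1+\frac2\delta\right)}. \tag{1.2}$$
With $n+2$ pieces the constant $4n+1$ is enough for all $\delta$. Formula (1.2) is a special case of Theorem 5.1. That theorem also shows that dimensions $2,4,8$ are no longer exceptional when the origin is included.

We use Brouwer's fixed point theorem and the theorem of Bott, Milnor [1] and Kervaire [6] on parallelizable spheres. The idea of testing a continuous family of convex bodies against the tangent bundle of a sphere is classical; see Gromov [5] and Mani [9]. Other topological arguments about circumscribed polytopes can be found in [8]. The pointwise constant $n$ comes from the known inequality between the circumradius and the inradius of a simplex [7].

Throughout the paper $n\ge2$. Our notation is as follows:

$B$ and $S$ are the closed Euclidean unit ball and the unit sphere of $\mathbb R^n$;

$X=\mathbb R^n\setminus\{0\}$, and $\hat x=x/\|x\|$ for $x\in X$;

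$I_z$ is the orthogonal reflection in the hyperplane $z^\perp$, for $z\in X$;

$t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$;

$\operatorname{Lip}h$ is the least Lipschitz constant of $h$.

## 2 Fields of Supports

**Definition 2.1** *A function $h$ supports $f$ at $x$ if $h\le f$ on $\mathbb R^n$ and $h(x)=f(x)$. A $p$-field of $f$ on a set $U\subset\mathbb R^n$ is a family $(h_x)_{x\in U}$ in $\mathcal H_p$ such that $h_x$ supports $f$ at $x$, and $x\mapsto h_x(y)$ is continuous on $U$ for each $y\in\mathbb R^n$.*

The lower bounds will use only this weak form of continuity. All the fields that we construct have the form
$$h_x(y)=f(x)+\min_i\langle a_i(x),y-x\rangle,\qquad\text{where}\quad \langle a_i(x),x\rangle\ge f(x), \tag{2.1}$$
with continuous slopes $a_i$. The inequality in (2.1) is the condition $c_i\ge0$.

**Remark 2.1** The subdifferential $\partial_{\mathcal L_p}f(x)$ consists of all $l\in\mathcal L_p$ such that $f(y)\ge f(x)+l(y)-l(x)$ for every $y$. Let $f$ be positively homogeneous. Taking $y=0$ and $y=2x$, we see that $\partial_{\mathcal L_p}f(x)$ is the set of supports of $f$ at $x$ from $\mathcal L_p$. If $h\in\mathcal H_p$ supports $f$ at $x$, then so does
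$$l(y)=\min_i\langle a_i,y\rangle=\lim_{s\to+\infty}h(sy)/s,$$
because $h\le l\le f$. Hence in this case a field (2.1) yields a continuous selection of $\partial_{\mathcal L_p}f$.

**Remark 2.2** For general radiant functions one has to work with $\mathcal H_p$. Theorem 5.1 and Corollary 5.1 of [11] are stated for $\partial_{\mathcal L_{n+1}}f$, but their proof produces a support from $\mathcal H_{n+1}$, and they should be read in that sense. Indeed, $f(x)=-\sqrt{1+\|x\|^2}$ is radiant, Lipschitz, and strictly radiant on $X$. An element of $\partial_{\mathcal L_p}f(x)$ with $x\ne0$ would give an affine minorant of the strictly concave function $t\mapsto f(tx)$, $t>0$, that is exact at $t=1$. No such minorant exists.

Fix unit vectors $r_0,\dots,r_n$ with $\langle r_i,r_j\rangle=-1/n$ for $i\ne j$. Their sum is zero. The regular simplex
$$T=\operatorname{co}\{nr_0,\dots,nr_n\}=\{z:\langle r_i,z\rangle\ge-1,\ i=0,\dots,n\}$$
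satisfies $B\subset T\subset nB$, and the barycentric coordinates of $z$ in $T$ are $(1+\langle r_i,z\rangle)/(n+1)$. The inclusion $B\subset T$ gives
$$\min_i\langle r_i,y\rangle\le-\|y\|/n. \tag{2.2}$$
For $v\in S$ put
$$\nu_i(v)=\frac{\langle r_i,v\rangle_+}{\sum_j\langle r_j,v\rangle_+},\qquad \alpha_i(v)=\frac{\langle r_i,v\rangle_-}{\sum_j\langle r_j,v\rangle_-},\qquad d(v)=n\sum_i\nu_i(v)r_i. \tag{2.3}$$
These functions are continuous, and
$$\sum_i\nu_i=\sum_i\alpha_i=1,\qquad\nu_i\alpha_i=0,\qquad\langle d(v),v\rangle>0. \tag{2.4}$$
At least one $\nu_i(v)$ vanishes, so $d(v)$ lies on the boundary of $T$.

**Lemma 2.1** *Suppose that each point of a metric space has a neighbourhood on which a property $P(x,M)$ holds for all $M$ above some constant. Then there is a positive continuous function $M(x)$ such that $P(x,M(x))$ holds everywhere.*

*Proof.* Take an open cover $(U_j)$ and constants $M_j>0$ such that $P(x,M)$ holds for $x\in U_j$ and $M\ge M_j$. Put $M=\sum_j\chi_jM_j$, where $(\chi_j)$ is a subordinate locally finite partition of unity. For each $x$ there is an index $j$ with $x\in U_j$ and $M(x)\ge M_j$. □

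## 3 Existence of Continuous Supports

In this section $f:\mathbb R^n\to\mathbb R$ is radiant and locally Lipschitz. In particular $f(0)\le0$, and $f(\lambda y)\ge\lambda f(y)$ for $\lambda\ge1$. Given $x\in X$, we write every $y\in\mathbb R^n$ as
$$y=x+t\hat x+w,\qquad t\in\mathbb R,\quad w\in x^\perp. \tag{3.1}$$
We start with a minorant that is symmetric about the ray through $x$. Functions of this shape are familiar in the separation of radiant sets; compare the axial functions of [3].

**Lemma 3.1** *There is a positive continuous function $L$ on $\mathbb R^n$ such that*
$$f(y)\ge f(x)-L(x)\|y-x\|\qquad\text{for all }x,y. \tag{3.2}$$
*For any such $L$ and $x\in X$, put $\tau(x)=\max\{f(x)/\|x\|,-L(x)\}$. Then $|\tau|\le L$ and*
$$f(y)-f(x)\ge\begin{cases}\tau t-L\|w\|,&t\ge0,\\ Lt-L\|w\|,&t\le0.\end{cases} \tag{3.3}$$

*Proof.* Radiance gives $f(y)\ge-C(1+\|y\|)$ with $C=\max_B|f|$. Let $\|x\|\le\rho$. If $\|y\|\ge2\rho+1$, then $\|y-x\|\ge(1+\|y\|)/2\ge1$, so (3.2) holds with the constant $2C+\max_{\rho B}|f|$. On the ball $(2\rho+1)B$ the function $f$ is Lipschitz. Lemma 2.1 now provides $L$.

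Taking $y=0$ in (3.2) gives $f(x)\le L\|x\|$, so $|\tau|\le L$. By (3.2) we have $f(y)-f(x)\ge-L|t|-L\|w\|$ for all $t$. For $t\ge0$ and $\lambda=1+t/\|x\|$ we also have
$$f(y)\ge\lambda f(x+w/\lambda)\ge\lambda f(x)-L\|w\|=f(x)+t\frac{f(x)}{\|x\|}-L\|w\|.$$
Together these inequalities give (3.3). □

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be radiant and locally Lipschitz.*

1) *The function $f$ has an $(n+2)$-field on $X$, and on the whole of $\mathbb R^n$ if $f(0)<0$.*

2) *If $n\in\{2,4,8\}$, then $f$ has an $(n+1)$-field on $X$.*

*If $f$ is Lipschitz with a constant $L>0$, these fields can be chosen with $\operatorname{Lip}h_x\le(4n+1)L$.*

*Proof.* 1) If $f(0)=0$, put $\sigma\equiv1$. If $f(0)<0$, choose $\varepsilon>0$ such that
$$f(x)\le-(4n+1)L(x)\|x\|\qquad\text{for }\|x\|\le2\varepsilon, \tag{3.4}$$
and a continuous $\sigma:\mathbb R^n\to[0,1]$ that equals $0$ on $\varepsilon B$ and $1$ outside $2\varepsilon B$. For $x\in X$ let
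$$a_i=4nL\,\bigl(r_i-\sigma\langle r_i,\hat x\rangle\hat x\bigr)+\sigma\tau\hat x\quad(i=0,\dots,n),\qquad a_{n+1}=3\sigma L\hat x.$$
All these vectors have norm at most $(4n+1)L$. Where $\sigma=1$ we have $\langle a_i,x\rangle\ge\tau\|x\|\ge f(x)$. Where $\sigma<1$ the inequality $\langle a_i,x\rangle\ge f(x)$ follows from (3.4). Thus (2.1) defines a function $h_x\in\mathcal H_{n+2}$.

By (2.2),
$$\min_{i\le n}\langle a_i,y-x\rangle\le\sigma\tau t-4L\|(1-\sigma)t\hat x+w\|\le\sigma\tau t-2L(1-\sigma)|t|-2L\|w\|.$$
For $t\ge0$ the right-hand side is at most $\tau t-L\|w\|$. For $t\le0$ its average with $\langle a_{n+1},y-x\rangle=3\sigma Lt$ is at most $Lt-L\|w\|$. Hence $h_x\le f$ by (3.3). If $f(0)<0$, the slopes extend continuously to the origin, and the required inequalities hold there by continuity.

2) Multiplication by the imaginary units of the complex numbers, quaternions or octonions gives an orthonormal basis of $x^\perp$ that is continuous in $x\in X$. So there are continuous unit vectors $r'_1(x),\dots,r'_n(x)$ that are the vertices of a regular simplex in $x^\perp$. Take the slopes $4nLr_i'+\tau\hat x$ and $3L\hat x$. Since $\min_i\langle r_i',w\rangle\le-\|w\|/(n-1)$, the estimates above apply with $\sigma=1$. □

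**Remark 3.1** At a single point $x\in X$ the vectors $r'_i$ exist for every $n$. So $f$ has a support from $\mathcal H_{n+1}$ at each nonzero point, whether or not it is strictly radiant there.

Let $f_D^\downarrow(x,u)=\liminf_{s\downarrow0}(f(x+su)-f(x))/s$. Radiance implies $f_D^\downarrow(x,x)\ge f(x)$. Following [11], $f$ is called strictly radiant at $x\in X$ if this inequality is strict.

**Definition 3.1** *We say that $f$ is uniformly strictly radiant at $x_0\in X$ if $f_D^\downarrow(x,x)-f(x)$ is bounded below by a positive constant on a neighbourhood of $x_0$.*

For continuously differentiable functions the two notions coincide.

**Theorem 3.2** *A locally Lipschitz radiant function $f:\mathbb R^n\to\mathbb R$ has an $(n+1)$-field of the form (2.1) on $X$ in each of the following cases:*

1) *$f$ is uniformly strictly radiant at each point of some ray $\{\rho e:\rho>0\}$, $e\in S$;*

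2) *$f$ is positively homogeneous, and is convex and differentiable on some open ball.*

*Proof.* We first find a continuous map $g:X\to\mathbb R^n$ with $\langle g(x),x\rangle=f(x)$, and an open set $V\subset X$ containing a ray $\{\rho e:\rho>0\}$, with the following property. Each point of $V$ has a neighbourhood and a number $\eta>0$ such that, for all $x$ in this neighbourhood,
$$F_x(y):=f(y)-\langle g(x),y\rangle\ge0\qquad\text{whenever }\|w\|\le\eta t. \tag{3.5}$$

In case 1) take $g(x)=f(x)x/\|x\|^2$, and let $V$ be the open set of points at which $f$ is uniformly strictly radiant. The function $\lambda\mapsto f(\lambda x)/\lambda$ is locally Lipschitz on $(0,\infty)$. Almost everywhere its derivative equals $(f_D^\downarrow(\lambda x,\lambda x)-f(\lambda x))/\lambda^2$. Integrating, we find $c,t_0>0$ such that $F_x(x+t\hat x)\ge ct$ for $0\le t\le t_0$ and all $x$ near a given point of $V$. As $f$ is locally Lipschitz, (3.5) follows for $t\le t_0$ with some constant $\eta_0$.

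For $t>t_0$ put $\lambda=(\|x\|+t)/(\|x\|+t_0)$. Since $F_x$ is radiant, $F_x(y)\ge\lambda F_x(x+t_0\hat x+w/\lambda)$. This is nonnegative if $\|w\|\le\eta t$ and $\eta\le\eta_0t_0/(\|x\|+t_0)$. So (3.5) holds.

In case 2) we may assume, after shrinking and rescaling, that the ball $W$ has centre $e\in S$ and radius $3\eta<1$. A differentiable convex function has a continuous gradient. By convexity and Euler's identity, $f(y)\ge\langle\nabla f(z),y\rangle$ for $z\in W$ and all $y$ in the cone generated by $W$. Put $V=\{x\in X:\|\hat x-e\|<\eta\}$ and
$$g(x)=\chi(\hat x)\nabla f(\hat x)+(1-\chi(\hat x))f(x)x/\|x\|^2,$$
where $\chi$ is continuous, equals $1$ within distance $\eta$ of $e$, and vanishes beyond distance $2\eta$. If $x\in V$ and $\|w\|\le\eta t$, then $y/(\|x\|+t)\in W$. So (3.5) holds in this case too.

In both cases (3.2) and (3.3) give, with $K=L+\|g\|$,
$$F_x(y)\ge-K(x)\,(t_-+\|w\|)\qquad(x\in X). \tag{3.6}$$

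We now construct the slopes. Rotate $T$ so that $r_0=e$. Then
$$G=\{v\in S:\langle r_i,v\rangle>0,\ i=1,\dots,n\}$$
is an open neighbourhood of $-e$ in $S$. For $s>0$ let $\psi_s$ be the diffeomorphism of $S$ that becomes multiplication by $s$ under stereographic projection from $-e$. The set $\psi_s^{-1}(S\setminus G)$ shrinks to $e$ as $s\to\infty$. By Lemma 2.1 there is a positive continuous function $s(\rho)$, $\rho>0$, such that the map $v(x)=\psi_{s(\|x\|)}(\hat x)$ satisfies $v(x)\in G$ for all $x\notin V$. Thus the open sets $V$ and $V'=\{x\in X:v(x)\in G\}$ cover $X$.

Let $J_x:v(x)^\perp\to x^\perp$ be the inverse of the differential of $\psi_{s(\|x\|)}$ at $\hat x$. Evaluate the functions (2.3) at $v=v(x)$ and put
$$\beta_i(x)=J_x\Bigl(r_i-\frac{\langle r_i,v\rangle}{\langle d,v\rangle}\,d\Bigr),\qquad i=0,\dots,n.$$
These vectors are continuous in $x$, they span $x^\perp$, and
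$$\sum_i\beta_i=0,\qquad\sum_i\nu_i\beta_i=0. \tag{3.7}$$
Hence $\min_i\langle\beta_i,w\rangle\le-\kappa\|w\|$ on $x^\perp$, where by compactness $\kappa>0$ can be taken constant near any given point of $X$.

Put $N=2(n+1)K$ and $a_i=g+N\alpha_i\hat x+M\beta_i$, with $M>0$ still to be chosen. Then $\langle a_i,x\rangle\ge f(x)$. The function (2.1) is a minorant of $f$ if and only if
$$m(t,w):=\min_i\{N\alpha_it+M\langle\beta_i,w\rangle\}\le F_x(y)\qquad\text{for all }y. \tag{3.8}$$
We have
$$m\le0,\qquad m\le2Kt,\qquad m\le Nt_+-M\kappa\|w\|.$$
The first two bounds follow from (2.4) and (3.7) by averaging with the weights $\nu_i$ and with equal weights, respectively. The third follows from $0\le\alpha_i\le1$. Consider three cases.

(i) Let $t\le0$. If $M\kappa\ge2K$, then $m\le\min\{2Kt,-2K\|w\|\}\le F_x(y)$ by (3.6).

(ii) Let $t>0$ and $x\in V$. If $\|w\|\le\eta t$, then $m\le0\le F_x(y)$ by (3.5). Otherwise $m\le(N/\eta-M\kappa)\|w\|$, which is at most $F_x(y)$ once $M\kappa\ge K+N/\eta$.

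(iii) Let $t>0$ and $x\in V'$. Here $\nu_0=0$, while $\nu_i>0$ and $\alpha_i=0$ for $i\ge1$. By (3.7) the vectors $\beta_1,\dots,\beta_n$ span $x^\perp$, and a combination of them with positive coefficients vanishes. So $m\le-M\kappa'\|w\|$, where $\kappa'>0$ can be taken constant near any given point of $V'$. It suffices that $M\kappa'\ge K$.

Thus near each point of $X$ the inequality (3.8) holds for all large $M$. Lemma 2.1 supplies a continuous $M(x)$. □

## 4 A Topological Obstruction

Call $h\in\mathcal H_{n+1}$ *nondegenerate* if it is a minimum of $n+1$ pieces with affinely independent slopes $a_0,\dots,a_n$. The $n$ differences between the first piece and the others then form an affine coordinate system on $\mathbb R^n$. So each piece is the only active one on some nonempty open set. In particular, $h$ determines its set of slopes, and $\operatorname{Lip}h=\max_i\|a_i\|$.

**Lemma 4.1** *Assume that $f(sy)+f(-sy)\to-\infty$ as $s\to+\infty$ for every $y\ne0$.*

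1) *Every minorant of $f$ from $\mathcal H_{n+1}$ is nondegenerate, and $f$ has no minorant from $\mathcal H_n$.*

2) *Let $U=\rho B$, or let $U=\rho S$ and $n\ge3$. Then the slopes of any $(n+1)$-field of $f$ on $U$ can be numbered so that $a_0(x),\dots,a_n(x)$ are continuous on $U$.*

*Proof.* 1) If the slopes of $h$ lie in an affine hyperplane with normal $y$, then $h(sy)+h(-sy)$ does not depend on $s$. So $h$ is not a minorant of $f$.

2) Let $x_k\to x$ in $U$, and let $a$ be a slope of $h_x$. Choose a point $y$ near which $h_x$ is affine with slope $a$. Let $b_k$ be the slope of a piece of $h_{x_k}$ that is active at $y$. For every sufficiently small vector $z$,
$$\langle b_k,z\rangle\ge h_{x_k}(y+z)-h_{x_k}(y)\longrightarrow\langle a,z\rangle.$$
Applying this to $z$ and $-z$, we get $b_k\to a$. Both $h_x$ and $h_{x_k}$ have exactly $n+1$ slopes, so the unordered set of slopes depends continuously on $x$. The ordered $(n+1)$-tuples of distinct points of $\mathbb R^n$ form a covering space of the unordered ones. Since $U$ is simply connected and locally path connected, a continuous lift exists. □

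We need the following classical result.

**Proposition 4.1** ([1, 6]) *If $n\ge2$ and the sphere $S\subset\mathbb R^n$ carries $n-1$ continuous tangent vector fields that are linearly independent at every point, then $n\in\{2,4,8\}$.*

**Lemma 4.2** *Let $U=\rho B$, or let $U=\rho S$ and $n\notin\{2,4,8\}$. Let $b_1,\dots,b_n:U\to\mathbb R^n$ be continuous and linearly independent at each point. Then $b_1(x)$ is a positive multiple of $x$ for some $x\in\rho S$.*

*Proof.* Put $e=b_1/\|b_1\|$. If $U=\rho B$, apply Brouwer's theorem to $x\mapsto\rho e(x)$.

Let $U=\rho S$, and suppose that $e(x)\ne\hat x$ for all $x$. The reflection $I_{e(x)-\hat x}$ is continuous in $x$ and maps $e(x)$ to $\hat x$. Apply it to $b_2,\dots,b_n$ and project the images orthogonally onto $x^\perp$. This gives a continuous basis of $x^\perp$, contrary to Proposition 4.1. □

**Theorem 4.1** *Let $n\notin\{2,4,8\}$. Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz and positively homogeneous, with $f(y)+f(-y)<0$ for all $y\ne0$. The following assertions are equivalent:*

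1) *$\partial_{\mathcal L_{n+1}}f$ has a selection on $X$ that is continuous for pointwise convergence;*

2) *$f$ has an $(n+1)$-field on $S$;*

3) *$f$ is convex and differentiable on some open ball.*

*Proof.* The implications 3) ⇒ 1) ⇒ 2) follow from Theorem 3.2 and Remark 2.1.

Assume 2), and number the slopes as in Lemma 4.1. Let $e_1(x),\dots,e_n(x)$ be the basis dual to the basis $a_i(x)-a_0(x)$, $i=1,\dots,n$. Apply Lemma 4.2 to the basis $e_1+\dots+e_n,\ e_2,\dots,e_n$. We obtain a point $x_0\in S$ with
$$\langle a_i(x_0)-a_0(x_0),x_0\rangle>0,\qquad i=1,\dots,n.$$
By continuity there is an open ball $W\subset X$ about $x_0$ such that $\langle a_i(\hat x)-a_0(\hat x),y\rangle>0$ for all $x,y\in W$ and $i\ge1$.

By Remark 2.1 and homogeneity, $\min_i\langle a_i(\hat x),\cdot\rangle$ supports $f$ at $x$. Hence $f(y)\ge\langle a_0(\hat x),y\rangle$ for $x,y\in W$, with equality when $y=x$. So $f$ is convex on $W$, and
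$$\langle a_0(\hat x),y-x\rangle\le f(y)-f(x)\le\langle a_0(\hat y),y-x\rangle\qquad(x,y\in W).$$
Since $a_0$ is continuous, $f$ is differentiable on $W$. □

**Corollary 4.1** *The least $p$ such that every locally Lipschitz radiant function $f:\mathbb R^n\to\mathbb R$ has a $p$-field on $X$ is $n+1$ if $n\in\{2,4,8\}$, and $n+2$ otherwise.*

*Proof.* The upper bounds are given by Theorem 3.1. The function $-\|x\|$ has no minorant from $\mathcal H_n$ by Lemma 4.1. It is not convex on any ball, so by Theorem 4.1 it has no $(n+1)$-field on $S$ when $n\notin\{2,4,8\}$. □

**Example 4.1** For $\delta>0$ the function $\min\{-\|x\|,-(1+\delta)x_1\}$ is linear near $(1,0,\dots,0)$. So its $\mathcal L_{n+1}$-subdifferential has a continuous selection on $X$ in every dimension. For $\delta=0$ this is true only if $n\in\{2,4,8\}$.

## 5 Lipschitz Constants of Continuous Supports

In this section we consider functions such that
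$$f(x)=-\varphi(\|x\|)\ \text{ is radiant},\qquad\operatorname{Lip}f\le1,\qquad\lim_{\rho\to\infty}\varphi(\rho)/\rho=1. \tag{5.1}$$
By radiance, $R(\rho)=\varphi(\rho)/\rho$ is nonincreasing, so $R(\rho)\ge1$. Examples are $\varphi(\rho)=\rho+\delta$ with $\delta\ge0$, $\varphi(\rho)=\sqrt{1+\rho^2}$, and $\varphi(\rho)=\max\{1,\rho\}$. For $R>1$ put
$$\Lambda_n(R)=\max\left\{n,\ \sqrt{1+(n-1)^2\,\frac{R+1}{R-1}}\right\}.$$
The second term is the larger one exactly when $R<n$.

We begin by restating the problem in terms of simplices.

**Lemma 5.1** *Let $f$ satisfy (5.1), let $x\in X$, and let $R=R(\|x\|)$. If $h\in\mathcal H_{n+1}$ supports $f$ at $x$, then $h$ is nondegenerate and the simplex $\Delta=\operatorname{co}\{-a_0,\dots,-a_n\}$ satisfies*
$$B\subset\Delta\subset\{z:\langle z,\hat x\rangle\le R\}. \tag{5.2}$$
*Conversely, if (5.2) holds, then (2.1) defines a support of $f$ at $x$ from $\mathcal H_{n+1}$.*

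*Proof.* Nondegeneracy follows from Lemma 4.1. Divide $h(sy)\le f(sy)$ by $s$ and let $s\to\infty$. This gives $\max_i\langle-a_i,y\rangle\ge\|y\|$ for all $y$, that is, $B\subset\Delta$. Also $\langle a_i,x\rangle\ge\langle a_i,x\rangle-c_i\ge f(x)=-R\|x\|$.

Conversely, (5.2) gives $\langle a_i,x\rangle\ge f(x)$ and $h_x(y)\le f(x)-\|y-x\|\le f(y)$. □

**Lemma 5.2** *Let $\Delta=\operatorname{co}\{z_0,\dots,z_n\}\supset B$ and $\Lambda=\max_i\|z_i\|$. Define $b_0,\dots,b_n$ by $\langle b_j,z_i\rangle=1$ for $i\ne j$. Then $\Lambda\ge n$. If moreover $\langle z_0,u\rangle\le R$ for $u=-b_0/\|b_0\|$, then $R>1$ and $\Lambda\ge\Lambda_n(R)$.*

*Proof.* The facets of $\Delta$ lie in the hyperplanes $\langle b_j,\cdot\rangle=1$, so $\|b_j\|\le1$. Let $\lambda_i>0$ be the barycentric coordinates of the origin. Multiplying $\sum_i\lambda_iz_i=0$ by $b_j$, we get
$$\langle b_j,z_i\rangle=1-\delta_{ij}/\lambda_i, \tag{5.3}$$
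where $\delta_{ij}$ is the Kronecker symbol. Hence $\sum_i\lambda_i\langle b_i,z_i\rangle=-n$, which gives the classical bound $\Lambda\ge n$.

By (5.3) the vector $\sum_j\lambda_jb_j$ is orthogonal to every $z_i$, so it vanishes. For $i=1,\dots,n$ put $\mu_i=\lambda_i/(1-\lambda_0)$, and let $\bar b=\sum_{i\ge1}\mu_ib_i$ and $\bar z=\sum_{i\ge1}\mu_iz_i$. Then $\bar b=su$, where $s=\lambda_0\|b_0\|/(1-\lambda_0)>0$. From $\langle\bar b,z_0\rangle=1$, $\|b_0\|\le1$ and $\langle b_0,\bar z\rangle=1$ we obtain
$$sR\ge1,\qquad\frac1{1-\lambda_0}\ge1+s,\qquad\|\bar z\|\ge1.$$
Using (5.3) again,
$$\sum_{i\ge1}\mu_i\langle b_i-\bar b,z_i-\bar z\rangle=\Bigl(1-\frac n{1-\lambda_0}\Bigr)-\Bigl(1-\frac1{1-\lambda_0}\Bigr)=-\frac{n-1}{1-\lambda_0}.$$
On the other hand,
$$\sum_{i\ge1}\mu_i\|b_i-\bar b\|^2\le1-s^2,\qquad\sum_{i\ge1}\mu_i\|z_i-\bar z\|^2\le\Lambda^2-1.$$
The Cauchy–Schwarz inequality yields $(n-1)^2(1+s)^2\le(1-s^2)(\Lambda^2-1)$. Therefore $s<1$, $R\ge1/s>1$, and
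$$\Lambda^2-1\ge(n-1)^2\,\frac{1+s}{1-s}\ge(n-1)^2\,\frac{R+1}{R-1}.\qquad\square$$

The next lemma provides a continuous family of simplices that attains this bound.

**Lemma 5.3** *For $v\in S$ and $R>1$ there is a simplex $\Delta(v,R)$, with vertices continuous in $(v,R)$, such that*
$$B\subset\Delta(v,R)\subset\Lambda_n(R)B\cap\{z:\langle z,v\rangle\le R\}.$$

*Proof.* Write the point $d=d(v)$ of (2.3) as $d=\ell u$ with $u\in S$ and $\ell=\|d\|$. Since $d$ is on the boundary of $T$, we have $1\le\ell\le n$. If $\ell\le R$, put $k=0$ and $Q=1$. If $\ell>R$, define $k>0$ and $Q\in(0,1)$ by
$$k=\frac{\ell-R}{R+1},\qquad Q^2=1-\frac{2k}{\ell-1}=\frac{(\ell+1)(R-1)}{(\ell-1)(R+1)}.$$
The affine map
$$A(z)=\frac{\langle z,u\rangle-k}{1+k}\,u+\frac{z-\langle z,u\rangle u}{Q}$$
depends continuously on $(v,R)$, and $A(d)=\min\{\ell,R\}\,u$. We claim that
$$B\subset A(T)\subset\Lambda_n(R)B. \tag{5.4}$$
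If $\ell\le R$, then $A$ is the identity and (5.4) is clear. Let $\ell>R$, so that $R<n$. Fix $i$ and put $t=\langle r_i,u\rangle$. Since $d\in T$, we have $-1/\ell\le t\le1$.

1) *The first inclusion.* For $y\in B$,
$$1+\langle r_i,A^{-1}(y)\rangle\ge1+kt-\sqrt{(1+k)^2t^2+Q^2(1-t^2)}.$$
The right-hand side is nonnegative, because $1+kt\ge1-k/\ell>0$ and
$$(1+kt)^2-(1+k)^2t^2-Q^2(1-t^2)=\frac{2k(1-t)(1+\ell t)}{\ell-1}\ge0.$$
This holds for each $i$, so $A^{-1}(B)\subset T$.

2) *The second inclusion.* Put $\zeta=nt$ and $q=Q^2/(1+k)^2\in(0,1)$. Then
$$\|A(nr_i)\|^2=\frac{(\zeta-k)^2}{(1+k)^2}+\frac{n^2-\zeta^2}{Q^2},$$
which can be rewritten as
$$Q^2\bigl(\|A(nr_i)\|^2-1\bigr)=n^2-1+D,\qquad D=(1+\zeta)\bigl[(1-q)(1-\zeta)-2kq\bigr].$$
We also have
$$Q^2\bigl(\Lambda_n(R)^2-1\bigr)=(n-1)^2\,\frac{\ell+1}{\ell-1}=n^2-1+\frac{2(n-1)(n-\ell)}{\ell-1}.$$
Since $\ell\le n$, it is enough to prove that $D\le2(n-\ell)$.

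If $\zeta\ge1$, the expression in square brackets is nonpositive, so $D\le0$. If $\zeta\le-1$, that expression is at least $2(1-q(1+k))\ge0$, and again $D\le0$.

Let $|\zeta|<1$. Then $D\le1-\zeta^2\le1-\theta^2$, where $\theta=\ell t=\langle r_i,d\rangle$. The $i$-th barycentric coordinate of $d$ in $T$ is $\nu_i=(1+\theta)/(n+1)$, so $1-\nu_i\ge(1-\theta)/2$. The squared edge length of $T$ is $2n(n+1)$. Therefore
$$2n(n-\ell)\ge n^2-\|d\|^2=2n(n+1)\sum_{j<j'}\nu_j\nu_{j'}\ge2n(n+1)\nu_i(1-\nu_i)\ge n(1-\theta^2).$$
Hence $D\le2(n-\ell)$, and (5.4) is proved.

3) *Rotation.* Let $\ell$ be arbitrary again, and put $\xi=-\sum_i\alpha_i(v)r_i$. We have $\langle\xi,z\rangle\le1$ on $T$, and by (2.4) equality holds at $z=d$. Consequently
$$\xi'=(1+k)\langle\xi,u\rangle u+Q\,(\xi-\langle\xi,u\rangle u)$$
is an outer normal to $A(T)$ at $A(d)$, and $\langle\xi',u\rangle=(1+k)/\ell>0$. For $e=\xi'/\|\xi'\|$ and $z\in A(T)$ we get
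$$\langle z,e\rangle\le\langle A(d),e\rangle\le R.$$
Both $e$ and $v$ have a positive inner product with $u$, so $e+v\ne0$. The rotation $O(e,v)=I_vI_{e+v}$ maps $e$ to $v$ and is continuous in $(e,v)$. The simplex $\Delta(v,R)=O(e,v)A(T)$ has all the required properties. □

**Theorem 5.1** *Let $f$ satisfy (5.1).*

1) *At each $x\in X$ the least Lipschitz constant of a support from $\mathcal H_{n+1}$ is $n$. If $n\in\{2,4,8\}$, there is an $(n+1)$-field on $X$ with $\operatorname{Lip}h_x=n$ for all $x$.*

2) *Let $U=\rho B$, or let $U=\rho S$ and $n\notin\{2,4,8\}$. If $(h_x)$ is an $(n+1)$-field of $f$ on $U$, then $R(\rho)>1$ and*
$$\max_{\|x\|=\rho}\operatorname{Lip}h_x\ge\Lambda_n(R(\rho)).$$

3) *For every $n\ge2$ there is an $(n+1)$-field of $f$ on $\{x\in X:R(\|x\|)>1\}$ with*
$$\operatorname{Lip}h_x\le\Lambda_n(R(\|x\|)).$$
*If $\varphi(0)>0$, it can be chosen so that it extends to the origin.*

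*Proof.* 1) The lower bound follows from Lemmas 5.1 and 5.2. It is attained by the image of $T$ under any orthogonal map that sends $-r_0$ to $\hat x$. For $n\in\{2,4,8\}$ this map can be chosen continuously, since $x^\perp$ has a continuous orthonormal basis.

2) By Lemma 4.1 the vertices $z_i(x)=-a_i(x)$ can be numbered continuously. They form a simplex containing $B$. This is also true at $x=0$, because the proof of that inclusion in Lemma 5.1 uses only $h_x\le f$.

The vectors $b_j(x)$ of Lemma 5.2 are then continuous. The vectors $-b_0,b_1,\dots,b_{n-1}$ are linearly independent, being normals of the facets that meet at $z_n$. By Lemma 4.2 there is a point $x\in\rho S$ with $\hat x=-b_0(x)/\|b_0(x)\|$. At this point (5.2) and Lemma 5.2 give the assertion.

3) Apply Lemma 5.1 to $\Delta(\hat x,R(\|x\|))$.

If $\varphi(0)>0$, choose $\varepsilon>0$ with $R(2\varepsilon)\ge n$, and a continuous $\sigma:\mathbb R^n\to[0,1]$ that equals $0$ on $\varepsilon B$ and $1$ outside $2\varepsilon B$. In the last step of Lemma 5.3 replace $O(e,v)$ by $O(e,v')$, where $v'$ is the unit vector in the direction of $\sigma v+(1-\sigma)e$. This rotation is well defined and continuous, because $\langle\sigma v+(1-\sigma)e,u\rangle>0$.

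For $0<\|x\|\le2\varepsilon$ the map $A$ is the identity and every rotated copy of $T$ satisfies (5.2). So we still have a field with the same bound. For $0<\|x\|\le\varepsilon$ the simplex is $T$ itself, since $O(e,e)$ is the identity. The field therefore extends to $0$. □

**Example 5.1** The function $f(x)=-\sqrt{1+\|x\|^2}$ is real analytic, $1$-Lipschitz, and strictly radiant on $X$. For every $n\ge2$, each of its $(n+1)$-fields on $\mathbb R^n$ satisfies
$$\max_{\|x\|=\rho}\operatorname{Lip}h_x\ge\max\Bigl\{n,\ \sqrt{1+(n-1)^2\bigl(\rho+\sqrt{1+\rho^2}\bigr)^2}\Bigr\}>2(n-1)\rho,$$
and one field attains the first bound for all $\rho>0$ simultaneously. By Theorem 3.1 the same function has an $(n+2)$-field on $\mathbb R^n$ with $\operatorname{Lip}h_x\le4n+1$.

**Corollary 5.1** *For every $n\ge2$, the least $p$ such that every locally Lipschitz radiant function $f:\mathbb R^n\to\mathbb R$ with $f(0)<0$ has a $p$-field on $\mathbb R^n$ is $n+2$.*

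*Proof.* The upper bound is given by Theorem 3.1. For $f(x)=-\max\{1,\|x\|\}$ we have $R(1)=1$, so by Theorem 5.1 there is no $(n+1)$-field on $B$. □

## 6 Star-shaped Functions

Suppose that the epigraph of $f$ is star-shaped with respect to a point $(x_0,\gamma)$. As observed in [11], this means that $\bar f(x)=f(x+x_0)-\gamma$ is radiant. Under this change of variables, $\mathcal H_p$ becomes the set of minima of at most $p$ affine functions whose values at $x_0$ do not exceed $\gamma$. A continuous family of supports from this set will be called a *$p$-field with centre $(x_0,\gamma)$*.

**Theorem 6.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with epigraph star-shaped with respect to $(x_0,\gamma)$.*

1) *On $\mathbb R^n\setminus\{x_0\}$ the function $f$ has a $p$-field with centre $(x_0,\gamma)$, where $p=n+1$ if $n\in\{2,4,8\}$ and $p=n+2$ otherwise. In general these numbers cannot be reduced.*

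2) *For every $\delta>0$ it has an $(n+1)$-field on $\mathbb R^n\setminus\{x_0\}$ with centre $(x_0,\gamma+\delta)$.*

3) *If $n\notin\{2,4,8\}$ and $f(x)=\gamma-\|x-x_0\|$, then the minimum of $\max_{\|x-x_0\|=1}\operatorname{Lip}h_x$ over all fields as in 2) equals $\Lambda_n(1+\delta)$. For $\delta\le n-1$ this is the number (1.2).*

*Proof.* Assertion 1) is Corollary 4.1 applied to $\bar f$. The function $f_\delta=\bar f-\delta$ is radiant and satisfies $(f_\delta)^\downarrow_D(x,x)-f_\delta(x)\ge\delta$ on $X$, so 2) follows from Theorem 3.2. Assertion 3) is Theorem 5.1 with $\varphi(\rho)=\rho+\delta$. □
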